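\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\textsc{Loss}}
\newcommand{\Waste}{\textsc{Waste}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Cascade}{\textsc{Cascade}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Win}{\mathcal{I}}

\title{What precision, recall and prediction windows\\ guarantee for checkpointing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines what the usual metrics of a fault predictor imply about the waste of checkpointing. We consider blocking checkpoints of fixed duration $C$, a mean time to fault $\mu$, a restart cost between $C$ and $2C$, and predictions that arrive early enough to take a checkpoint. For any collection of (window, precision, recall) triples achieved by a predictor, we give a shortest-path formula that bounds the waste of an explicit strategy. The bound holds for every fault distribution and every dependence between predictions. In the worst case it is optimal up to an absolute constant: for every collection, some predictor with Exponential faults achieves all the triples and forces every strategy to waste at least $1/100$ of the bound. We then find how misleading these metrics can be. Let $L=\mu/C$, and suppose that one predictor has precision-recall curves at least as good as another at $k$ windows fixed in advance, where $1\le k^k\le L$. For the best choice of windows, the largest possible ratio of its optimal waste to that of the other predictor is $\Theta(k^{2/3}L^{1/(3k+2)})$. When all windows are compared, this ratio is $(1+o(1))\ln L/\ln\ln L$ as $L\to\infty$.
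\end{abstract}

\section{Introduction}
\label{sec.intro}

In this paper, we ask what a fault predictor is worth when it is known only through its precision and its recall at various prediction windows. Let $\mu$ be the mean time to the next fault and $C$ the duration of a checkpoint. Without a predictor, the classical period is $\sqrt{2\mu C}$~\cite{young,daly}. Aupy, Robert, Vivien and Zaidouni~\cite{arvz} showed that a predictor of recall $r$ changes this period to $\sqrt{2\mu C/(1-r)}$. They also analyzed three strategies for a predictor that announces windows of length $I$ with precision $p$. That analysis and its refinements~\cite{arvz-jpdc,arvz-windows} are first-order approximations. They deal with one triple $(I,p,r)$ and optimize within given families of strategies.

A predictor, however, offers many triples. Moving its alarm threshold traces a precision-recall curve, and each window length has its own curve. The authors of~\cite{arvz} asked prediction studies to report three things: the distribution of the fault inside the window, the trade-off between precision and recall, and the dependence of both on the window. Suppose that the last two are supplied. How should all these operating points be combined? Could another strategy guarantee much less waste? And do the curves tell us which of two predictors is the better one?

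We answer these questions for blocking checkpoints of fixed duration, predictions available $C$ time units ahead, and a restart cost between $C$ and $2C$. Let $L=\mu/C$. Our contributions are as follows.
\begin{itemize}
\item[(i)] A formula for the waste guaranteed by an arbitrary set of triples, with a strategy that provides this guarantee (Theorem~\ref{th.upper}). It involves no approximation and assumes nothing about the fault distribution beyond its mean. Combining triples can reduce the guaranteed loss per fault from $\Omega(CL^{1/4})$ to $O(C\log L)$.
\item[(ii)] A matching lower bound for every set of triples, against all strategies (Theorem~\ref{th.lower}). The formula is within a factor $100$ of the optimal waste of the worst predictor that achieves the triples, even for Exponential faults.
\item[(iii)] Tight bounds on the error made by ranking predictors according to their curves (Theorem~\ref{th.gap}). With optimally chosen windows, the worst error is a factor $\Theta(L^{1/5})$ for one window and $\Theta(L^{1/8})$ for two. With all windows it is $(1+o(1))\ln L/\ln\ln L$. Thus the last two items requested in~\cite{arvz} come close to ranking predictors correctly, but do not do so within any constant factor.
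\item[(iv)] The observation that the first item closes the gap. One suitably chosen operating point, reported with the mean position of the fault in its window, certifies the optimal waste within a factor $4$ (Proposition~\ref{prop.position}).
\end{itemize}

Section~\ref{sec.framework} presents the model. We derive the formula in Section~\ref{sec.formula} and prove the lower bound in Section~\ref{sec.lower}. Section~\ref{sec.compare} deals with the comparison of predictors. Earlier work is discussed in Section~\ref{sec.related}, and Section~\ref{sec.conclusion} concludes.

\section{Framework}
\label{sec.framework}

\subsection{Checkpointing strategy}

An execution is a succession of \emph{runs}. A run starts at time $0$, when a recovery completes, and ends with a fault at a random time $X\ge0$. The distribution of $X$ is arbitrary, with mean $\mu\in(0,\infty)$. For Exponential faults, $\mu$ is the platform MTBF. Downtime and recovery then take an expected time $H$, whatever the strategy. We assume that
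\[
C\le H\le 2C .
\]
For comparison, downtime and recovery add up to $1.1\,C$ in the simulations of~\cite{arvz}.

We identify a checkpoint with the date at which it completes. Let $\mathcal F_t$ be the information available at time $t-C$, when a checkpoint of date $t$ has to be started. A \emph{schedule} is a locally finite random set $\sigma\subset[0,\infty)$ in which each date $t$ is chosen using $\mathcal F_t$ and independent coin tosses. Formally, its ordered dates are stopping times of this enlarged, right-continuous filtration. Define
\[
N=|\sigma\cap[0,X]|,\qquad A=X-\max\bigl((\sigma\cap[0,X])\cup\{0\}\bigr).
\]
If the checkpoints do not overlap, the run saves exactly $X-A-CN$ units of work. This includes the case of a fault during a checkpoint. The expected time lost per fault and the waste are therefore
\begin{equation}
\Loss(\sigma)=H+\E[CN+A],\qquad \Waste(\sigma)=\frac{\Loss(\sigma)}{\mu+H}.
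\label{eq.loss}
\end{equation}
The denominator does not depend on the strategy, so we work with $\Loss$.

We may allow overlapping checkpoints in Equation~\eqref{eq.loss}. Indeed, scan the dates in order, and discard each one that comes less than $C$ after the last date kept, starting from time $0$. The result is a feasible schedule. If the last date up to $X$ is kept, then $A$ is unchanged. Otherwise $A$ grows by less than $C$ and $N$ drops by at least one. In both cases $CN+A$ does not increase.

\subsection{Fault predictor}

A \emph{predictor} $P$ is a joint distribution of $X$ and the information $(\mathcal F_t)$. We let $\Opt(P)$ be the infimum of $\Loss(\sigma)$ over all schedules. This infimum ranges over strategies that know the joint distribution.

An \emph{alarm rule} with window $I\ge0$ is a schedule whose dates $\tau$ are read as the openings of prediction windows $[\tau,\tau+I]$. The case $I=0$ corresponds to exact dates. The fault is \emph{predicted} if it lies in one of the windows. The \emph{recall} of the rule is the probability of this event, and its \emph{miss probability} is one minus the recall. Its \emph{number of alarms} is $\E N$, and its \emph{precision} is the recall divided by $\E N$. Thus a predicted fault makes one alarm true, and all other alarms of the run are false, as in~\cite{boix24}. Windows that would open after the fault are not counted.

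\subsection{Data sheets}

A \emph{line} is a triple $(I,p,r)$ with $I\ge0$ and $p,r\in(0,1]$. A predictor \emph{meets} the line if it has a rule with window $I$, precision at least $p$ and recall at least $r$. We associate three numbers with a line:
\[
n=\frac rp,\qquad v=nI,\qquad m=1-r .
\]
Meeting the line is equivalent to having a rule with window $I$, at most $n$ alarms, and miss probability at most $m$. For the nontrivial direction, switch the rule off at random so as to bring its recall down to exactly $r$.

A \emph{sheet} $\Sh$ is a set of lines, finite or not. A predictor meets the sheet if it meets each line. The corresponding rules may depend on each other in any way, and their windows need not be nested.

\section{Predictor with several operating points}
\label{sec.formula}

A \emph{chain} in $\Sh$ is a sequence of $K\ge0$ lines with recalls $0=r_0<r_1<\dots<r_K$. We always append a \emph{regular line}, which stands for ordinary periodic checkpointing. It has $n_{K+1}=0$, $v_{K+1}=\mu$ and $r_{K+1}=1$. With $\Delta_j=r_j-r_{j-1}$, the \emph{cost} of the chain is
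\begin{equation}
\sum_{j=1}^{K+1}\Bigl(Cn_j+\sqrt{2Cv_j\Delta_j}\Bigr)
=\sum_{j=1}^{K}\left(\frac{Cr_j}{p_j}+\sqrt{\frac{2CI_jr_j(r_j-r_{j-1})}{p_j}}\right)+\sqrt{2C\mu(1-r_K)}.
\label{eq.cost}
\end{equation}
Let $\Phi(\Sh)$ be the infimum of the costs of all chains in $\Sh$.

\subsection{The \Cascade{} strategy}

Give line $j$ the period
\[
T_j=\sqrt{2Cv_j/\Delta_j},
\]
with $T_{K+1}=\infty$ if $r_K=1$. Suppose that $T_j>T_{j+1}$ for some $j$. Deleting line $j$ saves at least $\Delta_jT_j$. It also raises the next square root in Equation~\eqref{eq.cost} from $\Delta_{j+1}T_{j+1}$ to
\[
T_{j+1}\sqrt{\Delta_{j+1}(\Delta_j+\Delta_{j+1})}\le(\Delta_j+\Delta_{j+1})T_{j+1}.
\]
The cost therefore does not increase. We repeat such deletions until $T_1\le\dots\le T_{K+1}$.

For each line $j\le K$, take a rule with at most $n_j$ alarms and recall at least $r_j$. For each $j$ with $0<T_j<\infty$, draw a grid $\mathcal G_j=U_j+T_j\mathbb Z$, where $U_j$ is uniform in $[0,T_j)$ and independent of everything else. \Cascade{} takes checkpoints:\\
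(1) at the opening of every window of every rule $j\le K$;\\
(2) at the points of $\mathcal G_j$ that lie in a window of rule $j$, for every $j\le K$;\\
(3) at all positive points of $\mathcal G_{K+1}$.

\subsection{Computing the waste}

If $r_K=1$, the index $K+1$ is omitted in the sums below. Apart from $H$, time is lost in three ways.

\smallskip\noindent
(1) \textbf{Checkpoints at openings.} Their expected duration is at most $\sum_jCn_j$.

\smallskip\noindent
(2) \textbf{Checkpoints on the grids.} Fix $X$ and the alarms. A window of rule $j$ contains on average $I_j/T_j$ points of $\mathcal G_j$, and only windows opened by time $X$ matter. Likewise, $[0,X]$ contains on average $X/T_{K+1}$ points of $\mathcal G_{K+1}$. Hence grid $j$ costs at most $Cv_j/T_j=T_j\Delta_j/2$. If $T_j=0$, there is no grid and no cost.

\smallskip\noindent
(3) \textbf{Lost work.} Let $j^*$ be the first rule that predicts the fault, with $j^*=K+1$ if there is none. If $T_{j^*}=0$, then $I_{j^*}=0$ and $A=0$. Otherwise, consider the last point of $\mathcal G_{j^*}$ up to $X$. Either it is a checkpoint, or it precedes the opening of the window containing $X$ (time $0$ if $j^*=K+1$). In both cases $A$ is at most the distance from this point to $X$. Given $X$ and the alarms, this distance has mean $T_{j^*}/2$. The event $j^*\ge j$ implies that rule $j-1$ misses the fault, so $\Prob(j^*\ge j)\le1-r_{j-1}$. The periods are nondecreasing. With $T_0=0$, we get
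\[
2\,\E A\le \E T_{j^*}\le\sum_j(T_j-T_{j-1})(1-r_{j-1})=\sum_jT_j\Delta_j .
\]

Since $T_j\Delta_j=\sqrt{2Cv_j\Delta_j}$, adding the three contributions proves the following.

\begin{theorem}
\label{th.upper}
Let $P$ be a predictor that meets $\Sh$, with any fault distribution of mean $\mu$. For every chain in $\Sh$, the loss of \Cascade{} is at most $H$ plus the cost of the chain. In particular,
\[
\Opt(P)\le H+\Phi(\Sh).
\]
\end{theorem}

\subsection{Waste minimization}

Each term of Equation~\eqref{eq.cost} involves two consecutive lines only. For a finite sheet, a best chain is thus a shortest path in an acyclic graph, and is found with $O(|\Sh|^2)$ operations. For a single line,
\[
\Phi=\min\left(\sqrt{2C\mu},\ \frac{Cr}p+r\sqrt{\frac{2CI}p}+\sqrt{2C\mu(1-r)}\right).
\]
The two terms correspond to ignoring and to trusting the predictor. In the second, the regular period is $\sqrt{2\mu C/(1-r)}$. For $I=0$, the ratio $(H+\Phi)/\mu$ is the first-order waste of~\cite{arvz} at its uncapped period, so that expression is a rigorous upper bound for all fault distributions.

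Several lines can be much better than one. For large $L$, consider the lines $(2^jC,\,1,\,1-2^{-j})$ with $1\le j\le\lceil\log_2L\rceil$. In the chain that uses them all, every term is at most $3C$, so $\Phi=O(C\log L)$. A chain that uses only line $j$ costs at least $C(2^{j/2-1}+\sqrt{L2^{-j}})\ge CL^{1/4}$, and so does the empty chain. By the next theorem, no single one of these lines guarantees a loss of smaller order, whatever the strategy.

\section{Optimality of the formula}
\label{sec.lower}

\begin{theorem}
\label{th.lower}
For every sheet $\Sh$ and every $\mu$, there is a predictor $Q$ that meets $\Sh$, has Exponential faults of mean $\mu$, and satisfies
\[
\Opt(Q)\ge\frac{H+\Phi(\Sh)}{100}.
\]
\end{theorem}

The proof turns a dual solution of the shortest-path problem into a predictor. From now on we take $C$ as the time unit, so that $C=1$, $\mu=L$ and $1\le H\le2$.

\subsection{Predictors with Exponential faults}
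\label{sec.warning}

Let $Y$ be a random variable with values in $[0,L/2]$. The \emph{warning predictor with delay $Y$} sends one message per run, known from the outset:
\begin{itemize}
\item With probability $1/2$, it sends a \emph{warning} $Z$, which is Exponential of mean $L$ and independent of $Y$. The fault strikes at $X=Z+Y$.
\item With probability $1/2$, it announces the exact date $X$.
\end{itemize}
The density of $Z+Y$ is at most $e^{1/2}<2$ times the Exponential density of mean $L$. We can therefore choose the distribution of the exact dates so that $X$ is Exponential of mean $L$ overall.

Only dates up to $X$ count, so observing that the fault has not yet struck does not help. We may thus regard every schedule as a function of the message and the coin tosses. Given a warning, it is independent of $Y$. Our own strategies and rules will act only at or after the date named in the message. All our bounds therefore remain valid if the message arrives just $C$ before that date.

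Let $g_1\le\dots\le g_M$ be positive \emph{gaps}, with $M\ge1$, $\sum_ig_i\le L/2$ and $\varepsilon=\sum_i1/g_i<1$. Put $y_i=g_i+\dots+g_M$, so that $y_M<\dots<y_1$. The \emph{countdown} with these gaps is the warning predictor in which $Y=y_i$ with probability $1/g_i$ for $i\ge2$, and $Y=y_1$ otherwise. Note that $\Prob(Y=y_1)\ge\max(1-\varepsilon,1/g_1)$.

\begin{lemma}
\label{lem.countdown}
A countdown $Q$ has the following properties.
\begin{itemize}
\item[(a)] $\Opt(Q)\ge H+(1-\varepsilon)M/2$.
\item[(b)] Suppose that $y_1,\dots,y_s$, with $s\ge1$, can be covered by $z+1$ intervals of length $I$. Then $Q$ has a rule with window $I$, at most $1+z/2$ alarms, and miss probability at most $\frac12\sum_{i>s}1/g_i$. If $z=0$, its precision is $1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix a warning $Z$ and the coin tosses. The $M$ intervals $(Z+y_i-g_i,\,Z+y_i]$ are disjoint. If the $i$-th contains a checkpoint, that checkpoint is counted in $N$ when $Y=y_1$, which has probability at least $1-\varepsilon$. If it contains none, then $A\ge g_i$ when $Y=y_i$, which has probability at least $1/g_i$. Each interval thus contributes at least $1-\varepsilon$ to the conditional expectation of $N+A$.

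(b) We may assume that each interval starts at one of the points. On a warning, open these intervals shifted by $Z$. On an exact date, open one window at that date. The two bounds follow. If $z=0$, the only window after a warning contains $Z+y_1$, the last possible date of the fault. So if it opens by time $X$, it contains $X$.
\end{proof}

\subsection{A dual solution}

The function built below can be read as follows. Rank the faults by a number $u\in(0,1]$, and imagine that each line predicts those with $u>m$. Then $a(u)$ is the share of the cost borne by a fault of rank $u$. We write $x_+=\max(x,0)$.

\begin{lemma}
\label{lem.dual}
Let $\Sh$ be finite. There is a nonincreasing step function $a:(0,1]\to[0,\infty)$ with $\int_0^1a\ge\Phi(\Sh)$ such that every line of $\Sh$, and the regular line, satisfy
\begin{equation}
\int_m^1(a(u)-d)_+\,du\le n+\frac v{2d}\qquad\text{for all }d>0.
\label{eq.dual}
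\end{equation}
\end{lemma}

\begin{proof}
We use dual ascent, starting from $u_0=1$ and $t_0=0$. At stage $i\ge1$, the function is fixed on $(u_{i-1},1]$, where it is at most $t_{i-1}$. Extending it by the constant $t_{i-1}$ on $(0,u_{i-1}]$ satisfies~\eqref{eq.dual}. Let $t_i\ge t_{i-1}$ be the largest constant for which the extension satisfies~\eqref{eq.dual}. It exists because the constraints are closed and the regular line bounds it.

For any constant $t>t_i$, some constraint fails, necessarily with $m<u_{i-1}$ and $d<t$. Let $t$ decrease to $t_i$. Since the sheet is finite, a subsequence gives a line $\ell_i$ with $m<u_{i-1}$ and a value $d_i\in[0,t_i]$ for which~\eqref{eq.dual} is an equality. The case $d_i=0$ can occur only if $v=0$, and we then read $v/(2d_i)$ as $0$. The right-hand side is positive, so $d_i<t_i$. Let $u_i$ be the value $m$ of $\ell_i$, and fix $a=t_i$ on $(u_i,u_{i-1}]$. The $u_i$ strictly decrease within a finite set, so the process reaches $u_i=0$, where we stop.

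We show by induction that some sequence of lines with increasing recalls ends with $\ell_i$ and has terms in Equation~\eqref{eq.cost} adding up to at most $\int_{u_i}^1a$. For $i=0$ we take the empty sequence. For $i\ge1$, let $h<i$ be the largest index with $t_h\le d_i$. Then $a\le d_i$ on $(u_h,1]$ and $a>d_i$ on $(u_i,u_h]$. The equality for $\ell_i$ gives
\[
\int_{u_i}^{u_h}a=n+\frac v{2d_i}+d_i(u_h-u_i)\ge n+\sqrt{2v(u_h-u_i)}.
\]
The right-hand side is the term added by appending $\ell_i$ to the sequence for $h$. This completes the induction. The last line $\ell_i$ is either the regular line, or a line of recall $1$, after which the regular line adds nothing. Hence $\Phi(\Sh)\le\int_0^1a$.
\end{proof}

\subsection{Proof of Theorem~\ref{th.lower}}

First let $\Sh$ be finite, and put $\Phi=\Phi(\Sh)$ and $M_0=\lfloor\Phi/18\rfloor$. If $M_0=0$, let $Q$ always announce the exact date of an Exponential fault. It meets every line, and $\Opt(Q)\ge H\ge(H+\Phi)/100$. We now assume $M_0\ge1$ and take $a$ from Lemma~\ref{lem.dual}.

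\smallskip\noindent
(1) \textbf{Blocks.} Going down from $u=1$, cut $M_0$ consecutive intervals, open on the left, on each of which the integral of $a$ is $18$. We call them \emph{blocks}. The mean of $a$ on a block $B$ is $18/|B|$. Let $g(B)$ be the largest power of $4$ that does not exceed this mean. Then $g(B)$ is nondecreasing from one block to the next, and
\begin{equation}
g(B)\ge16,\qquad \frac1{g(B)}\le\frac29\,|B|.
\label{eq.mass}
\end{equation}
If $g(B)\ge t>0$, then $\int_B(a-t/2)_+\ge18-|B|t/2\ge9$. Applying~\eqref{eq.dual} with $d=t/2$, we obtain for every line, including the regular one,
\begin{equation}
t\cdot\bigl|\{B\subset(m,1]:\ g(B)\ge t\}\bigr|\le\frac{nt+v}9 .
\label{eq.count}
\end{equation}

\smallskip\noindent
(2) \textbf{Thinning.} Let \emph{class} $h$ consist of the $c_h$ blocks with $g(B)=4^h$. Keep a nonempty class $h$ if $c_h2^h\ge c_{h'}2^{h'}$ for all $h'<h$. If a nonempty class $h$ is discarded and $h'$ is the last class kept before it, then $c_h<c_{h'}2^{h'-h}$. Summing over $h$, we see that at least half of the blocks are kept. Number the kept blocks $1,\dots,M$ in order, and let $g_1\le\dots\le g_M$ be their values. We have $M\ge M_0/2$.

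Fix a line. The kept blocks contained in $(m,1]$ are the first $s$, for some $s\ge0$. We claim that, if $s\ge1$,
\begin{equation}
\sum_{i\le s}\min(g_i,\gamma)\le\frac{n\gamma+v}3\qquad\text{for }0<\gamma\le g_s .
\label{eq.length}
\end{equation}
Put $W=(n\gamma+v)/9$. By~\eqref{eq.count}, the terms with $g_i\ge\gamma$ add up to at most $W$. The kept classes with $4^h<\gamma$ precede block $s$, so they lie entirely in $(m,1]$. If there are any, let $h^*$ be the largest. Then $c_{h^*}4^{h^*}\le W$ by~\eqref{eq.count}. Each kept class $h\le h^*$ has $c_h4^h\le c_{h^*}2^{h^*}2^h\le W2^{h-h^*}$. These classes add up to at most $2W$, which proves the claim.

\smallskip\noindent
(3) \textbf{The predictor.} For the regular line and $\gamma=g_M$, Equation~\eqref{eq.length} gives $\sum_ig_i\le L/3$. Equation~\eqref{eq.mass} gives $\varepsilon\le2/9$. We can thus let $Q$ be the countdown with gaps $g_1,\dots,g_M$. By Lemma~\ref{lem.countdown}(a) and $H\ge1$,
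\[
\Opt(Q)\ge H+\frac7{18}M\ge H+\frac7{36}\Bigl(\frac\Phi{18}-1\Bigr)\ge\frac{H+\Phi}{100}.
\]

\smallskip\noindent
(4) \textbf{It meets the sheet.} Fix a line $(I,p,r)$ of $\Sh$, with $s$ as above. Cover the points $y_i$ with $i\le\min(s+1,M)$ greedily from left to right, each interval of length $I$ starting at the first uncovered point. Let $z+1$ be the number of intervals. The distances between consecutive points are among $g_1,\dots,g_s$, so $z\le s$.

We claim that $z\le2n/3$. This is clear if $s=0$. If $I=0$, then~\eqref{eq.count} with $t=1$ gives $s\le n/9$. Otherwise, two consecutive intervals start more than $I$ apart, so the gaps between their starts satisfy $\sum\min(g_i,I)\ge I$. Equation~\eqref{eq.length} with $\gamma=\min(I,g_s)$ then gives $zI\le(nI+v)/3=2nI/3$.

Kept block $s+1$, if it exists, is not contained in $(m,1]$. All later blocks therefore lie in $(0,m]$. By~\eqref{eq.mass}, the rule of Lemma~\ref{lem.countdown}(b) has miss probability at most $m/9$. If $z=0$, its precision is $1$. If $z\ge1$, then $n\ge3/2$, and it has at most $1+n/3\le n$ alarms. In both cases $Q$ meets the line.

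\smallskip\noindent
(5) \textbf{Infinite sheets.} For fixed $L$, the construction can produce only finitely many predictors, since the gaps are positive integers of sum at most $L$. Let $\Sh$ be infinite, and consider those of these predictors with $\Opt\ge(H+\Phi(\Sh))/100$. Suppose that each fails some line of $\Sh$. Choosing one such line for each gives a finite sheet $\Sh'\subset\Sh$, and $\Phi(\Sh')\ge\Phi(\Sh)$. The finite case applied to $\Sh'$ yields a contradiction.\qed

\section{Comparing predictors}
\label{sec.compare}

Let $\Win$ be a set of window lengths. We say that $Q$ \emph{dominates} $P$ on $\Win$ if $Q$ meets every line that $P$ meets with a window in $\Win$. In other words, at each of these windows, the best precision-recall curve of $Q$ is nowhere below that of $P$. Define
\[
\Gamma(\Win)=\sup\left\{\frac{\Opt(Q)}{\Opt(P)}:\ Q\text{ dominates }P\text{ on }\Win\right\},
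\]
where both predictors have mean time to fault $\mu$. Let $\Gamma_k$ be the infimum of $\Gamma(\Win)$ over sets of at most $k$ windows, and let $\Gamma_\infty=\Gamma([0,\infty))$. The windows may depend on $\mu$ and $C$, but not on the predictors.

This quantity limits every figure of merit that respects dominance. If $\Opt\le\mathcal M\le\rho\,\Opt$ for all predictors, and $\mathcal M(Q)\le\mathcal M(P)$ whenever $Q$ dominates $P$ on $\Win$, then $\rho\ge\Gamma(\Win)$. By Theorems~\ref{th.upper} and~\ref{th.lower}, the figure $H+\Phi$, computed from all lines met at windows in $\Win$, achieves $\rho\le100\,\Gamma(\Win)$.

\begin{theorem}
\label{th.gap}
Let $L=\mu/C\ge4$, and define $\kappa\ge2$ by $\kappa^\kappa=L$, so that $\kappa\sim\ln L/\ln\ln L$.
\begin{itemize}
\item[(a)] For $1\le k\le\kappa$, we have $\Gamma_k=\Theta\bigl(k^{2/3}L^{1/(3k+2)}\bigr)$, with absolute constants.
\item[(b)] As $L\to\infty$, we have $\Gamma_\infty=(1+o(1))\,\kappa$. A set of $(1+o(1))\,\kappa$ windows already achieves this value.
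\end{itemize}
The upper bounds hold for all fault distributions. The lower bounds hold even if both predictors have Exponential faults.
\end{theorem}

We write $G_k=k^{2/3}L^{1/(3k+2)}$.

\subsection{Upper bounds}

We need Theorem~\ref{th.upper} in the following form. Suppose that $Q$ has $K$ rules, the $j$-th with window $I_j$, at most $n_j$ alarms and miss probability at most $m_j\le1$. With $m_0=1$,
\begin{equation}
\Opt(Q)\le H+\sum_{j=1}^K\Bigl(n_j+\sqrt{2n_jI_jm_{j-1}}\Bigr)+\sqrt{2Lm_K}.
\label{eq.sequence}
\end{equation}
To see this, form a chain from the rules whose $m_j$ is smaller than all earlier values. The recall increment of such a rule is at most $m_{j-1}$, and that of the regular line is at most $m_K$.

Let $Q$ dominate $P$ on $\Win$. Take a schedule $\sigma$ of $P$ with finite loss $w$, and let $\psi(x)=\Prob(A>x)$ under $\sigma$. Since $H\ge1$, we have $\E N+1\le w$. Also $H\le w$ and $\E A\le w$. For $I\in\Win$ and an integer $t\ge1$, open $t$ consecutive windows from each date of $\sigma\cup\{0\}$. This rule has at most $tw$ alarms and miss probability at most $\psi(tI)$. By dominance, $Q$ has a rule with window $I$ and the same two bounds. We call it $R(I,t)$.

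If positive numbers $x_1,\dots,x_k$ at least double at each step, those smaller than $A$ add up to at most $2A$. Hence $\sum_jx_j\psi(x_j)\le2w$, and by the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{j=1}^k\sqrt{x_j\psi(x_j)}\le\sqrt{2kw}.
\label{eq.cs}
\end{equation}

\smallskip\noindent
\textbf{Part (a).} Let $s\ge2$ be the smallest integer with $k^{k+2}s^{3k+2}\ge L$. Put $b=ks^3$ and $I_j=(ks)^2b^{j-1}$ for $1\le j\le k$, so that $bI_k\ge L$. Apply~\eqref{eq.sequence} to the rules
\[
R(I_1,1),\ R(I_1,s),\ R(I_2,1),\ R(I_2,s),\ \dots,\ R(I_k,1),\ R(I_k,s).
\]
Using~\eqref{eq.cs} with $x_j=I_j$ and with $x_j=sI_j$, we get
\begin{align*}
\Opt(Q)&\le H+k(1+s)w+\sqrt{2wI_1}+\sum_{j=1}^k\sqrt{2swI_j\psi(I_j)}+\sum_{j=1}^k\sqrt{2wbI_j\psi(sI_j)}\\
&\le w\Bigl(1+k+ks+\sqrt2\,ks+2\sqrt{ks}+2\sqrt{kb/s}\Bigr)\le8ksw .
\end{align*}
Thus $\Gamma_k\le8ks$. The choice of $s$ gives $ks\le2k+G_k$. For $k\le\kappa$ we have $L\ge k^k$, so $G_k\ge k^{1-2/(9k+6)}\ge k/2$. Hence $\Gamma_k\le40\,G_k$.

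\smallskip\noindent
\textbf{Part (b).} Let $b=\kappa/\ln\kappa>2$ and $k=\lceil\ln L/\ln b\rceil=(1+o(1))\kappa$. Take $I_j=b^j$ for $1\le j\le k$. Applying~\eqref{eq.sequence} and~\eqref{eq.cs} to $R(I_1,1),\dots,R(I_k,1)$ gives
\[
\Opt(Q)\le w\bigl(1+k+\sqrt{2b}+2\sqrt{bk}\bigr)=(1+o(1))\,\kappa w .
\]

\subsection{Lower bound for all windows}

Both lower bounds rest on the following remark. Consider a warning predictor whose delay takes its largest value $y^*$ with probability $\pi>0$. Consider one of its rules, with window $I$, at most $n$ alarms and miss probability at most $m$. Let $\nu$ be the expected number of windows that the rule schedules up to date $Z+y^*$, given a warning. These windows are independent of $Y$, and their expected total length is at most $\nu I$. Therefore
\begin{equation}
n\ge\frac{\pi\nu}2,\qquad m\ge\frac f2\,(d-\nu I).
\label{eq.rule}
\end{equation}
The second inequality holds whenever the continuous part of $Y$ has density at least $f$ on an interval of length $d$.

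We build a predictor $P$ that leaves a small probability of faults shortly \emph{after} a date at which it checkpoints. These faults cost little but spoil its curves. The countdown $Q$ has better curves, but its unlikely faults come \emph{before} the likely one, and they call for many checkpoints.

Fix an integer $J\ge5$ and let $L\to\infty$. Put $\Lambda=\ln L$ and $\delta=L/(2J+2)$.

\smallskip\noindent
\textbf{The predictor $P$.} Its delay equals $i\delta$ with probability $1/\Lambda$ for each $i=1,\dots,J$, and has density $1/(\Lambda y^2)$ on $[1,\delta]$. The remaining probability $\pi=1-o(1)$ is placed at $(J+1)\delta=L/2$. On an exact date, checkpoint at that date. On a warning, checkpoint at $Z,Z+\delta,\dots,Z+(J+1)\delta$. Then $N\le J+2$, and the mean of $A$ is at most $\int_1^\delta dy/(\Lambda y)\le1$. Hence $\Opt(P)\le(J+8)/2$.

\smallskip\noindent
\textbf{The predictor $Q$.} Let $\lambda=\Lambda^{1/(J-4)}$, which exceeds $64J$ for large $L$. Let $Q$ be the countdown with gaps $g_i=\Lambda^2\lambda^i$, where $M$ is the largest index with $g_M\le L/\Lambda^3$. Then $\sum_ig_i\le2L/\Lambda^3$, $\varepsilon\le\Lambda^{-2}$ and $M=(1+o(1))(J-4)\kappa$. By Lemma~\ref{lem.countdown}(a),
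\[
\Opt(Q)\ge(1-o(1))(J-4)\kappa/2 .
\]

\smallskip\noindent
\textbf{Dominance.} Consider a line $(I,p,r)$ met by $P$. If $I\ge2L/\Lambda^3$, one interval covers all the points $y_i$, so $Q$ achieves precision and recall $1$. Assume now that $I<2L/\Lambda^3$, and let $I'=\max(I,1)$.

Let $i_0$ be the largest index such that $y_1,\dots,y_{i_0}$ fit in one interval of length $I$. If $i_0<M$, then $g_{i_0+1}\ge g_1+\dots+g_{i_0}>I$. With $z$ more intervals we cover $z$ more points. For each $z\ge0$, Lemma~\ref{lem.countdown}(b) thus gives a rule of $Q$ with at most $1+z/2$ alarms and miss probability at most
\begin{equation}
\frac{\lambda^{-z}}{\max(I,\Lambda^2)} .
\label{eq.qmiss}
\end{equation}
This rule has precision $1$ if $z=0$, and misses nothing if $z\ge M$. If $m\ge\Lambda^{-2}$, the rule with $z=0$ meets the line.

Suppose that $m<\Lambda^{-2}$, and take a rule of $P$ with at most $n$ alarms and miss probability at most $m$. Since $I<\delta$, each window contains at most one of the dates $Z+i\delta$. Hence $m\ge(J-\nu)/(2\Lambda)$, and $\nu>J-2/\Lambda$. Choose $z=\lfloor\pi\nu\rfloor-2$. For large $L$,
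\[
z\ge J-3,\qquad\nu\le2(z+3),\qquad1+z/2\le\pi\nu/2\le n .
\]
If $z\ge M$, the line is met. Otherwise $\nu=O(\Lambda)$, so $y=2\nu I'$ satisfies $1\le y$ and $2y\le\delta$. Apply~\eqref{eq.rule} on $[y,2y]$, with $f=1/(4\Lambda y^2)$:
\[
m\ge\frac1{16\Lambda y}\ge\frac1{64\Lambda(z+3)I'} .
\]
Since $\lambda\ge64J$ and $z\ge J-3$, we have $\lambda^z=\Lambda\,\lambda^{z-J+4}\ge64\Lambda(z+3)$. The bound~\eqref{eq.qmiss} is therefore at most $m$, and the line is met.

How large $L$ must be in this argument depends on $J$ only. Thus $Q$ dominates $P$ at all windows, and $\liminf\Gamma_\infty/\kappa\ge(J-4)/(J+8)$. Letting $J\to\infty$ completes the proof of part~(b).

\subsection{Lower bound for $k$ windows}

Adding windows can only decrease $\Gamma$, so let $\Win$ consist of exactly $k$ windows $I_1<\dots<I_k$. We build a predictor $P$ with constant loss whose sheet on $\Win$ has a large $\Phi$. Theorem~\ref{th.lower} then supplies $Q$.

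Let $x_j$ be the point of $[1,L]$ closest to $I_j$, and put $x_0=1$ and $x_{k+1}=L$. For $0\le j\le k$, let $b_j=x_{j+1}/x_j\ge1$. Define
\[
s_0=b_0^{1/2},\quad d_0=q_0=1;\qquad s_j=(b_j/k)^{1/3},\quad d_j=s_jx_j,\quad q_j=\frac1{kd_j}\quad(1\le j\le k).
\]
Call $j$ \emph{active} if $s_j\ge2$. For every active $j$,
\[
s_j^2/q_j=x_{j+1},\qquad b_j\ge\max(4,s_j),\qquad1\le d_j\le L/4,\qquad q_j\le1 .
\]
Summing over active indices, we also have $\sum q_j\le\sum q_jd_j\le2$.

\smallskip\noindent
\textbf{The predictor $P$.} For each active $j$, the delay is uniform on $[0,d_j]$ with probability $q_j/4$. With the remaining probability $\pi\ge1/2$, it equals $L/4$. Checkpoint at the exact date, or at $Z$ and $Z+L/4$. This gives $\Opt(P)\le H+\frac12+\frac12(2+\frac14)\le4$.

Let $\Sh$ be the set of lines met by $P$ with a window in $\Win$. By~\eqref{eq.rule}, each of them satisfies $m\ge(q_j/8)(1-4v/d_j)$ for every active $j$. Hence
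\begin{equation}
m<q_j/16\quad\Longrightarrow\quad v>d_j/8 .
\label{eq.implies}
\end{equation}

\smallskip\noindent
\textbf{The cost of a chain.} For each active $j$, spread a charge $s_j$ uniformly over the interval $(1-q_j/16,1]$. Take a chain in $\Sh$. A line of recall $r$ and increment $\Delta$ collects the charge that lies in $(r-\Delta,r]$. Together, the lines collect all the charge. We claim that each line collects at most $8(n+\sqrt{2v\Delta})$.

A line can collect from $j$ only if $m<q_j/16$, and it then collects at most
\[
s_j\min(1,16\Delta/q_j)\le\min\bigl(s_j,\ 4\sqrt{\Delta x_{j+1}}\bigr).
\]
The numbers $x_{j+1}$ grow by a factor at least $4$ from one active index to the next. So the total collected from indices $j<i$ is at most $8\sqrt{\Delta x_i}$, for every $i$. Taking $i=k+1$ proves the claim for the regular line. For a line with window $I_i$, there are two contributions.

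(1) \emph{Indices $j<i$.} If the line collects from one of them, then $x_i>1$, so $x_i\le I_i$. Also $n\ge r>1/2$, so $x_i\le2v$. This contribution is at most $8\sqrt{2v\Delta}$.

(2) \emph{Indices $j\ge i$.} If the line collects from one of them, let $j$ be the largest. Then $x_i<L$, so $I_i\le x_i$. By~\eqref{eq.implies},
\[
8n>\frac{d_j}{x_i}=s_j\prod_{i\le l<j}b_l\ \ge\prod_{\substack{i\le l\le j\\ l\text{ active}}}s_l\ \ge\sum_{\substack{i\le l\le j\\ l\text{ active}}}s_l ,
\]
because each factor of the last product is at least $2$. This contribution is at most $8n$.

The claim follows. Each inactive index has $s_j<2$, so $8\,\Phi(\Sh)\ge\sum_{j=0}^ks_j-4k$. Now $s_0^2\,s_1^3\cdots s_k^3=L/k^k$. The inequality of arithmetic and geometric means gives
\[
\sum_{j=0}^ks_j\ge\frac{2s_0+3s_1+\dots+3s_k}3\ge\frac{3k+2}3\Bigl(\frac L{k^k}\Bigr)^{1/(3k+2)}\ge G_k .
\]
The predictor $Q$ given by Theorem~\ref{th.lower} for $\Sh$ dominates $P$ on $\Win$. Hence $\Gamma(\Win)\ge(G_k-4k)/3200$.

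This proves the lower bound of part~(a) when $G_k\ge8k$. Otherwise $G_k<8\kappa$, and we use $\Gamma(\Win)\ge\Gamma_\infty=\Omega(\kappa)$. The last bound comes from part~(b) for large $L$, and from $\Gamma_\infty\ge1$ for bounded $L$. The proof of Theorem~\ref{th.gap} is complete.\qed

\subsection{Position of the fault in the window}

The curves do not say where the fault falls in its window. One number suffices to supply what is missing. For an alarm rule, let $E$ be the mean time from the latest opening to the fault, given that the fault is predicted. We restore $C$ in the statement.

\begin{proposition}
\label{prop.position}
If $P$ has a rule with precision $p$, recall $r$ and mean position $E$, then
\[
\Opt(P)\le H+\frac{Cr}p+rE+\sqrt{2C\mu(1-r)} .
\]
Every predictor has a rule with window $I=\mu$ for which the right-hand side is at most $4\,\Opt(P)$.
\end{proposition}

\begin{proof}
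Checkpoint at every opening and, if $r<1$, on a random grid of period $T=\sqrt{2C\mu/(1-r)}$. Then $\E N\le r/p+\mu/T$ and $\E A\le rE+(1-r)T/2$, which gives the bound.

For the second statement, let $C=1$ and take a schedule $\sigma$ with loss $w$. Open a window of length $\mu$ at each date of $\sigma\cup\{0\}$. Then $H+r/p+rE\le w+1\le2w$. By Markov's inequality, $\mu(1-r)\le w$. The right-hand side is thus at most $(2+\sqrt2)w$, and we can take $w$ arbitrarily close to $\Opt(P)$.
\end{proof}

This rule is derived from a good checkpointing strategy. It need not lie on the best precision-recall curve at its window.

\section{Related work}
\label{sec.related}

The closest work is~\cite{arvz}, from which we take the waste objective, the description of a predictor by $(I,p,r)$, and the questions. \Cascade{} extends the strategy \textsc{WithCkptI} of that paper to many lines, and Proposition~\ref{prop.position} uses a version of its strategy \textsc{Instant}. The period $\sqrt{2\mu C/(1-r)}$ was also obtained by Gainaru et al.~\cite{gainaru}. For exact dates, \cite{arvz-jpdc} shows that a prediction should be trusted only if it falls late enough in the period. For one window length, \cite{arvz-windows} refines the waste and the proactive period. Both papers allow proactive checkpoints to have their own cost, and both evaluate specific strategies more finely than our factor $100$ does. They assume that events are rare at the scale of a period.

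Without prediction, Ling, Mi and Lin~\cite{ling} adapt the checkpoint frequency to a known failure rate. Ozaki et al.~\cite{ozaki} study min-max placement when the fault distribution is unknown. In Theorem~\ref{th.lower}, the unknown object is instead the joint distribution of faults and predictions. A sum of square roots, with a dynamic program to select its terms, also arises in multi-level checkpointing~\cite{multilevel}, where the levels are types of storage.

Practitioners have long argued that predictors should be evaluated by the time that they save~\cite{brandt}. Boixaderas et al.~\cite{boix20,boix24} explain that precision and recall are insufficient, and carry out cost-benefit analyses on production logs. Theorem~\ref{th.gap} measures this insufficiency in the worst case, and shows how it shrinks as more curves are reported.

The method of Lemma~\ref{lem.dual} is the classical dual ascent for facility location~\cite{erlenkotter,jv}, which has also been applied to lot sizing~\cite{lrs}. What is specific here is the conversion of the dual solution into a single predictor that meets all lines at once. We know of no earlier bound, valid against all strategies, on the waste guaranteed by a general set of precision and recall values.

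\section{Conclusion}
\label{sec.conclusion}

We have studied what precision, recall and prediction windows imply for checkpointing, when checkpoints have a fixed duration $C$, predictions come $C$ ahead, and restarts cost between $C$ and $2C$. In this model:\\
$\bullet$ Any set of operating points guarantees the loss $H+\Phi$, for every fault distribution, with the periods $T_j=\sqrt{2Cv_j/(r_j-r_{j-1})}$.\\
$\bullet$ No strategy can improve this worst-case guarantee by more than a factor $100$, even for Exponential faults.\\
$\bullet$ Comparing whole precision-recall curves at the best fixed window can misjudge two predictors by a factor $\Theta(L^{1/5})$. Comparing them at all windows reduces the worst factor to $(1+o(1))\ln L/\ln\ln L$.\\
$\bullet$ One suitable operating point, reported with the mean position of the fault, certifies the optimal waste within a factor $4$.

The constant $100$ has not been optimized, and the predictors in our lower bounds are worst-case constructions. It remains to find the best constant, to allow cheaper proactive actions such as migration, and to measure how far $H+\Phi$ is from the optimal loss on production logs.

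\end{document}
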